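# Balancing Weights are Doubly Robust If and Only If the Bregman Distance Grows at Least Quadratically

Claude

*Autonomous unpublished manuscript*

## Abstract

Weights that exactly balance covariate moments are often found by minimizing a Bregman distance. The leading examples, entropy balancing and the covariate balance propensity score, are regarded as doubly robust whenever the outcome has finite variance. We prove that this property holds if and only if the distance grows at least quadratically. It therefore fails for these methods, and for every distance that reproduces logit or probit inverse probability weights. For covariates with moments of all orders, we then find the exact exponent of the rate of convergence under a correct outcome model, in any fixed dimension and for any propensity score. The exponent is zero in ordinary situations. With a lognormal covariate, strict overlap and a Gaussian linear outcome, one unit can absorb the entire imbalance, and the coverage of the sandwich confidence interval tends to zero. One additional convex constraint restores double robustness and root-$n$ inference.

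## 1 Introduction

Observational comparisons are confounded when the treatment groups differ before treatment. A popular remedy is to weight the sample so that selected covariate moments agree exactly. The weights are computed without the outcomes, and the resulting balance table shows no differences at all. Many of the covariates handled this way, such as earnings, medical costs and hospital length of stay, are strongly skewed. The mean of such a covariate can be changed by moving its whole distribution or by weighting a few extreme units, and the balance table does not reveal which has happened.

Entropy balancing (Hainmueller, 2012), the covariate balance propensity score (CBPS; Imai and Ratkovic, 2014), its improved version (iCBPS; Fan et al., 2023) and calibration estimators (Chan et al., 2016) are all built on moment balance. Zhao (2019) relates such methods through their loss functions. Josey et al. (2019) express their exactly balancing versions as projections with respect to a Bregman distance, where the choice of distance determines an implicit propensity score model.

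The main theoretical support for these methods is double robustness. Theorem 1 of Zhao and Percival (2017) states that entropy balancing is consistent if either a logit propensity score model or a linear outcome model is correct. It assumes only ignorability, positivity, integrable covariates and finite outcome variance. Theorems 1 and 2 of Josey et al. (2019) make the corresponding statements for CBPS and iCBPS. Under the outcome model, exact balance leaves a weighted sum of errors. Zhao and Percival show that the sum of the squared normalized weights tends to zero, which gives consistency when the conditional variance is bounded, but gives no rate. Rates and standard errors come from M-estimation, which presumes that the balance equations have a solution in the population. Other analyses assume bounded covariates (Chan et al., 2016; Tan, 2020).

It is known that a population projection may violate its own constraints (Csiszár, 1984; Léonard, 2010; Csiszár and Matúš, 2012). The statistical consequences have been studied for empirical likelihood. Schennach (2007) shows that it can lose root-$n$ consistency under misspecification, while exponential tilting remains stable under a condition on the moment generating function. Ghosh and Chaudhuri (2019) show that empirical likelihood with one misspecified constraint places a large weight on the most extreme observation.

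Our aim is to determine, for Bregman distances in general, when exact balance provides the protection attributed to it. We obtain four results.

1. Double robustness under finite variance is equivalent to at least quadratic growth of the distance. The three theorems cited above are thus false as stated.
2. When the covariates have all moments, a single tail index gives the exact rate exponent. A population solution of the balance equations is necessary for any polynomial rate.
3. We derive the non-standard limit of entropy balancing with a heavy-tailed covariate, and show that the usual intervals have limiting coverage zero.
4. A lower bound on the effective sample size repairs iCBPS with no loss of efficiency.

Section 2 gives the notation and assumptions. Section 3 contains the results for general distances, and Section 4 applies them to specific methods. Section 5 works through three examples, and Section 6 discusses limitations. All proofs are in the Appendix.

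## 2 Background and Preliminaries

### 2.1 Notation and Definitions

We observe $n$ independent copies of $(X,Z,Y)$, where $Z\in\{0,1\}$ is the treatment. Let $S=2Z-1$. The balance functions form a vector $c=c(X)\in\mathbb R^m$ with $c_1=1$. We assume throughout that $\mathbb E|c|<\infty$ and that no nontrivial linear combination of the entries of $c$ vanishes almost surely. The Euclidean norm is $|\cdot|$, the $L^r$ norm is $\|\cdot\|_r$, and $\mathbb P_n$ denotes a sample average. The constant $C$ may change from line to line.

### 2.2 Potential Outcomes Model

The potential outcomes $Y(0),Y(1)$ are integrable and $Y=Y(Z)$. Write $\pi(X)=\Pr(Z=1\mid X)$, $\mu_z(X)=\mathbb E[Y(z)\mid X]$ and $\tau(X)=\mu_1(X)-\mu_0(X)$. The error is $e=Y-\mu_Z(X)$, with conditional variance $\sigma^2=\mathbb E[e^2\mid X,Z]$. We use the assumptions of Rosenbaum and Rubin (1983).

**Assumption 1 (Strong Ignorability):** $\{Y(0),Y(1)\}$ is independent of $Z$ given $X$.

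**Assumption 2 (Positivity):** $0<\pi(X)<1$.

Overlap is *strict* if $\pi$ is bounded away from zero and one.

### 2.3 Balancing Weights and the Horvitz-Thompson Estimator

Let $\Delta\subseteq(0,\infty)$ be an open interval and fix $q\in\Delta$. A strictly convex function $f$ generates the Bregman distance $D_f(p\|q)=f(p)-f(q)-f'(q)(p-q)$, which we abbreviate to $D(p)$. The balancing weights $\hat p_i$ solve

$$\text{minimize } \mathbb P_n D(p)\quad\text{subject to}\quad \mathbb P_n[p\,a]=\mathbb P_n b. \tag{1}$$

We consider three choices of the vectors $a$ and $b$.

| Program | $a$ | $b$ | Requirement on $\Delta$ |
|---|---|---|---|
| I: controls to treated | $(1-Z)c$ | $qZc$ | equals $(0,\infty)$ |
| II: each group to the full sample | $(Zc,(1-Z)c)$ | $(c,c)$ | contains $(1,\infty)$ |
| III: groups to each other | $Sc$ | $0$ | contains $(1,\infty)$ or $(0,1)$ |

**Assumption 3 (Distance):** $\Delta$ meets the requirement in the table, $D''$ is continuous and positive, and $D'$ maps $\Delta$ onto $\mathbb R$.

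Define $g=(D')^{-1}$ and $G(t)=\int_0^t g=\sup_{p\in\Delta}\{tp-D(p)\}$. Note that $g(0)=q$. Following Josey et al. (2019), entropy balancing is Program I with $g(t)=e^t$. With $g(t)=1+e^t$, Program II is iCBPS and Program III is CBPS. Program III with $g(t)=e^t/(1+e^t)$ gives overlap weights.

Each program enforces $\mathbb P_n[S\hat p\,c]=0$, and the estimator is

$$\hat\tau=\mathbb P_n[S\hat p\,Y]\,/\,\mathbb P_n[Z\hat p].$$

The *propensity score model* is correct if, for some $\lambda^*$, the function $p^*(X,Z)=g(a^T\lambda^*)$ satisfies

$$\pi(X)p^*(X,1)=\{1-\pi(X)\}p^*(X,0)=:\omega(X),$$

with $\omega=1$ in Program II. The estimand is then $\tau=\mathbb E[\omega\,\tau(X)]/\mathbb E[\omega]$. For all four methods above, this model says that $\operatorname{logit}\pi$ is linear in $c$.

The *outcome model* is correct if $\mu_0$ is linear in $c$. In Program II we also require that $\mu_1$ be linear in $c$, and in Program III that $\tau(X)$ be constant. The estimand is $\tau_{\rm ATT}=\mathbb E[\tau(X)\mid Z=1]$ in Program I and $\tau_{\rm ATE}=\mathbb E[\tau(X)]$ otherwise. Under this model, exact balance gives

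$$\hat\tau=\bar\tau_n+\mathbb P_n[S\hat p\,e]\,/\,\mathbb P_n[Z\hat p], \tag{2}$$

where $\bar\tau_n$ is the average of $\tau(X_i)$ over the treated in Program I and over all units otherwise.

## 3 Bregman Distances and Double Robustness

### 3.1 The Limit of the Weights

The population dual objective is $L(\lambda)=\mathbb E[G(a^T\lambda)-b^T\lambda]$, which may equal $+\infty$. The population balance equation is

$$\mathbb E[g(a^T\lambda)\,a]=\mathbb E b, \tag{3}$$

where the left side is required to converge absolutely. The following is a sample counterpart of the theory of generalized projections cited in Section 1.

**Proposition 1:** *Let Assumptions 1–3 be given. Then $L$ has a unique minimizer $\lambda^\dagger$, and $p^\dagger=g(a^T\lambda^\dagger)$ is integrable. Almost surely, (1) has a unique solution $\hat p_i=g(a_i^T\hat\lambda)$ for large $n$, and*

$$\limsup\mathbb P_nD(\hat p)<\infty,\qquad \hat\lambda\to\lambda^\dagger,\qquad \mathbb P_n|\hat p-p^\dagger|\to0 .$$

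*Any solution of (3) equals $\lambda^\dagger$.*

The minimizer need not solve (3). The weights can balance the covariates in every large sample and still converge to weights that do not.

### 3.2 A Characterization of Double Robustness

**Theorem 1:** *Fix a program, a distance satisfying Assumption 3, and $1<r<\infty$. Among distributions satisfying Assumptions 1 and 2 with $\mathbb E|Y(z)|^r<\infty$ for $z=0,1$, the following are equivalent.*

1. *$\hat\tau$ is consistent whenever the propensity score model or the outcome model is correct.*
2. *$\hat\tau$ is consistent whenever $c=(1,X)^T$, $\mathbb E|X|^r<\infty$, $1/3\le\pi\le2/3$, $Y(0)=Y(1)$ and $\mu_0=0$.*
3. *$g(t)=O(t^{r-1})$ as $t\to\infty$. Equivalently, $D(p)\ge C^{-1}p^{r/(r-1)}-C$ on $\Delta$ for some $C$.*

*If condition 3 fails, then Programs I and II are also inconsistent in some randomized experiment with $\pi=1/2$ and $\mathbb E|X|<\infty$, in which both models are correct.*

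For $r=2$ the condition is at least quadratic growth. Entropy balancing, CBPS and iCBPS violate it for every $r$. Overlap weights are bounded and satisfy it, which confirms the consistency claims in Corollary 1 of Josey et al. (2019). If $g=1/(1-F)$, where $F$ is the Student distribution function with $k$ degrees of freedom, the condition holds exactly when $r\ge k+1$. The Cauchy link is thus the boundary case for finite variance.

No other choice of distance can rescue the logit or probit model.

**Corollary 1:** *Let $F$ be the logistic or normal distribution function, and take $X\sim\mathcal N(0,1)$, $c=(1,X)^T$ and $\pi=F(X)$. Suppose a distance satisfying Assumption 3 makes $\hat\tau$ consistent for all bounded outcomes, with estimand $\tau_{\rm ATT}$ in Program I and $\tau_{\rm ATE}$ otherwise. Then statement 2 of Theorem 1 fails for every $r$.*

### 3.3 The Rate of Convergence

The counterexamples behind Theorem 1 have an unbounded conditional variance. We next ask what happens when the errors are well behaved. We use the growth condition

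$$g'(t)\le C_\epsilon\{1+g(t)\}^{1+\epsilon}\quad\text{for all } t \text{ and every }\epsilon>0, \tag{4}$$

which holds for the four methods of Section 2.3 and for probit and Student links. Define

$$\kappa=\begin{cases}\sup\{r\ge1:\mathbb E[(p^\dagger)^r]<\infty\}&\text{if (3) has a solution,}\\ 1&\text{otherwise.}\end{cases}$$

**Theorem 2:** *Let Assumptions 1–3 and (4) be given, and let $c$ have moments of all orders. Suppose the outcome model is correct, $\mathbb E[\tau(X)^2]<\infty$, $\sigma^2$ is bounded away from zero, and $\mathbb E[e^4\mid X,Z]$ is bounded. Then*

$$\sup\{\gamma\in[0,1/2]:\hat\tau-\tau=O_p(n^{-\gamma})\}=\min\{1/2,\ 1-1/\kappa\}.$$

*Moreover, $\hat\tau-\tau=O_p(n^{-1/2})$ if and only if (3) has a solution and $\mathbb E[(p^\dagger)^2]<\infty$. In that case $\hat\tau$ is asymptotically normal.*

No regularity of the covariate tails or of the propensity score is assumed. The main difficulty is necessity, since there may be no root of (3) to expand around. We instead cap the population weights at a level $T$. A polynomial rate forces the capped solutions to converge quickly as $T$ is doubled, and their limit solves (3).

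## 4 Consequences for Covariate Balance Methods

### 4.1 Entropy Balancing

Let $c=(u,W)$, where $u$ is bounded and contains the intercept, and $W\ge0$ is an unbounded scalar with finite variance. Define $H(x)=-\log\Pr(W>x\mid Z=0)$.

**Assumption 4 (Heavy Tail):** $H$ is absolutely continuous for large $x$, and $xH'(x)/H(x)\to0$ as $x\to\infty$.

Lognormal and Pareto tails satisfy this assumption. Under strict overlap it can be checked on the marginal distribution of $W$, because conditioning on $Z=0$ changes the density by a bounded factor.

Let $p^u$ be the limiting entropy balancing weight when only $u$ is balanced. The imbalance it leaves in $W$ is

$$\delta=\mathbb E[W\mid Z=1]-\mathbb E[(1-Z)p^uW]/\Pr(Z=1).$$

Now balance all of $c$. Let $n_1$ be the number of treated units and $w_i=\hat p_i/n_1$ the normalized control weights. Let $*$ index the control with the largest value of $W$, and call that value $M_n$. The sandwich variance from the stacked estimating equations is

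$$\widehat{\rm se}^{\,2}=n_1^{-2}\sum_{Z_i=1}(Y_i-c_i^T\hat\beta-\hat\tau)^2+\sum_{Z_i=0}w_i^2(Y_i-c_i^T\hat\beta)^2,$$

where $\hat\beta$ is the $w$-weighted least squares coefficient among the controls.

**Theorem 3:** *Let Assumptions 1 and 4 be given, with strict overlap and $\delta>0$. Suppose $\mathbb E[Y(1)^2]<\infty$ and $Y(0)=c^T\beta+W^h\xi$ with $0\le h\le1$. Here $\xi$ is independent of $(X,Z)$, has mean zero and finite variance, and satisfies $\Pr(\xi=0)=0$. Then:*

1. *$M_nw_*\to_p\delta$ and $M_n^2\sum_{i\ne*}w_i^2\to_p0$;*
2. *$M_n^{1-h}(\hat\tau-\tau_{\rm ATT})\to_d-\delta\xi$;*
3. *$M_n^{1-h}\,\widehat{\rm se}\to_p0$, so the coverage of $\hat\tau\pm z\,\widehat{\rm se}$ tends to zero for every fixed $z$.*

Part 1 is an analogue for entropy of the degeneracy that Ghosh and Chaudhuri (2019) found for empirical likelihood. By part 2, the estimation error is asymptotically determined by the noise of a single control. The weighted regression fits that control almost exactly, so its residual disappears from the standard error. When $h=1$ the estimator is inconsistent, even if every variable has moments of all orders.

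### 4.2 Covariate Balance Propensity Scores

Exact balance may also fail to adjust for a covariate at all. This is easiest to arrange for CBPS, which tilts the two groups in opposite directions.

**Corollary 2:** *Suppose overlap is strict and $c=(u,v)$, where $u$ is bounded and contains the intercept. Assume $\mathbb E\exp|v^T\theta|=\infty$ for all $\theta\neq0$. If $\hat p$ and $\hat p^u$ are the CBPS weights that balance $c$ and $u$ respectively, then $\mathbb P_n|\hat p-\hat p^u|\to0$ almost surely. The two estimators therefore have the same limit for every bounded outcome. The same holds for entropy balancing and iCBPS if $\mathbb E\exp(v^T\theta)=\infty$ for all $\theta\ne0$.*

For example, suppose overlap is strict, the covariates are jointly lognormal and nondegenerate, and the outcome is binary. Then CBPS converges to the unadjusted risk difference while reporting perfect balance.

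### 4.3 Improved Covariate Balance Propensity Scores with a Bounded Second Moment

By Corollary 1, a repair for the logit model must change more than the distance. Controlling the variance of weights is a familiar idea (Zubizarreta, 2015; Santacatterina and Bottai, 2018), and we show that it suffices here. Let $\check p\in[1,\infty)^n$ solve the iCBPS program with the additional constraint

$$\mathbb P_n[p^2]\le K. \tag{5}$$

Equivalently, the effective sample size $(\sum p_i)^2/\sum p_i^2$ must be at least $4n/K$. The program is still convex, exactly balancing and free of outcomes. Let $\check\tau=\mathbb P_n[S\check pY]$, and measure the misspecification of the two models by

$$\epsilon_\pi=\inf_\lambda\|\operatorname{logit}\pi-c^T\lambda\|_2,\qquad \epsilon_\mu=\inf_{\beta_0,\beta_1}\|\mu_Z(X)-c^T\beta_Z\|_4 .$$

**Theorem 4:** *Let Assumptions 1 and 2 be given, with $\mathbb E[Y(z)^2]<\infty$ for $z=0,1$. Suppose $K>K_0:=\mathbb E[1/\{\pi(1-\pi)\}]$.*

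1. *$\check\tau$ is consistent if either model is correct. Whenever $\epsilon_\pi$ and $\epsilon_\mu$ are finite,*
$$|\check\tau-\tau_{\rm ATE}|\le2(K\epsilon_\pi)^{1/2}\epsilon_\mu+o_p(1).$$
2. *If $c$ has all moments and the logit model is correct, then $\check p$ equals the iCBPS weights with probability tending to one.*
3. *If $c$ has all moments, the outcome model is correct and $\sigma^2$ is bounded, then*
$$\sqrt n(\check\tau-\tau_{\rm ATE})\to_d\mathcal N(0,\Sigma),\qquad \Sigma=\mathbb E[p_K^2\sigma^2]+\operatorname{Var}\tau(X),$$
*for a function $p_K$ with $\mathbb E[p_K^2]\le K$. A consistent estimator of $\Sigma$ is $\mathbb P_n[\check p^2\hat e^2]$ plus the sample variance of $\hat\mu_1-\hat\mu_0$, with fits and residuals from ordinary least squares in each group. If the logit model is also correct, $\Sigma$ is the efficiency bound of Hahn (1998).*

## 5 Illustrative Examples

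**Balancing higher moments.** Let the controls have $X\sim\mathcal N(0,1)$. Let the treated have a positive density with mean zero, variance $s^2>1$ and all moments, and take outcomes as in Theorem 2. Entropy balancing of $(1,X,X^2)$ gives control weights $p^\dagger\propto\exp\{(1-s^{-2})X^2/2\}$. Hence $\kappa=s^2/(s^2-1)$, and the rate exponent is $\min(1/2,s^{-2})$, even if overlap is strict.

Now add $X^3$. Since $L$ is infinite unless the cubic coefficient is zero, a solution of (3) would tilt the controls to a normal distribution. If the treated have any skewness, there is no solution, and the estimator has no polynomial rate.

**A lognormal covariate.** Let $c=(1,W)^T$ with $W$ standard lognormal. Let $\pi$ increase strictly from $1/3$ to $2/3$, and let the outcome be linear with standard normal errors. Theorem 3 applies with $h=0$. The effective number of controls is asymptotically

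$$M_n^2/\delta^2=\exp\{(2+o_p(1))\sqrt{2\log n}\},$$

and the nominal 95% interval has limiting coverage zero.

**Slight misspecification of both models.** This is the situation that concerned Kang and Schafer (2007). Let $X$ be uniform on $[-1,1]$ with probability $1-\epsilon$, and otherwise lognormal with an independent symmetric sign. Take $c=(1,X)^T$, bounded errors, and

$$\operatorname{logit}\pi=\mu_0=\mu_1=\max\{-1,\min(X,1)\}.$$

The effect is zero, and both models hold outside an event of probability less than $\epsilon$. By Corollary 2, entropy balancing, CBPS and iCBPS all converge to the unadjusted difference. As $\epsilon\downarrow0$, this bias tends to $2\int_0^1x\tanh(x/2)\,dx\approx0.32$. With $K=6$, the asymptotic error of $\check\tau$ is $O(\epsilon^{1/2})$.

## 6 Discussion

A Bregman distance fixes a propensity score model, and it also fixes the cost of giving a large weight to one unit. The distances that match logit or probit inverse probability weights make that cost too small for double robustness. A balance table cannot detect the problem, but the effective sample size does reflect it, and bounding that quantity provides a repair.

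Our results have several limitations. They are asymptotic, with a fixed number of balance functions and uniform sampling weights, and we have not studied how quickly the limits are approached. Assumption 3 excludes empirical likelihood and distances that give weights of exactly zero. Theorem 2 determines the rate exponent but not slower factors, and Theorem 3 covers one heavy-tailed covariate. Finally, Theorem 4 requires $K$ to exceed the second moment of the true inverse probability weights. Choosing $K$ from the data is left for future work.

## Appendix: Technical Proofs

### A.1 Two Lemmas

Call $p^\circ(X,Z)\in\Delta$ *population feasible* if $\mathbb E[p^\circ|a|]<\infty$ and $\mathbb E[p^\circ a]=\mathbb Eb$. By positivity, no $\lambda\ne0$ has $a^T\lambda=0$ almost surely.

**Lemma 1:** *If $p^\circ$ is population feasible, then almost surely, for large $n$, there are weights $\tilde p$ feasible for (1) with $\max_i|\tilde p_i-p_i^\circ|\to0$. They differ from $p^\circ$ only where both lie in a fixed compact subset of $\Delta$. Moreover, some population feasible function takes its values in a compact subset of $\Delta$.*

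*Proof.* Choose $R$ and a compact interval $J\subset\Delta$ so large that $\mathbb E[aa^T1_B]$ is nonsingular, where $B=\{|a|\le R,\ p^\circ\in J\}$. Set

$$\tilde p=p^\circ+1_B\,a^T\theta_n,\qquad \theta_n=\mathbb P_n[aa^T1_B]^{-1}\mathbb P_n[b-p^\circ a].$$

These weights meet the constraints, and $\theta_n\to0$.

In Program I, a population feasible function is $q$ for the treated and $q\pi/(1-\pi)$ for the controls. Otherwise use $1/\Pr(Z\mid X)$ or $1-\Pr(Z\mid X)$, according to $\Delta$. Clip this function to a large compact subinterval of $\Delta$ containing $J$. By dominated convergence the resulting imbalance is arbitrarily small. The same correction, with $\mathbb E$ in place of $\mathbb P_n$, removes it. ∎

For $T\le\infty$ define $\Psi_{n,T}(\lambda)=\mathbb P_n[\{g(a^T\lambda)\wedge T\}a-b]$, and write $\Psi_n=\Psi_{n,\infty}$. For finite $T$ let $\Psi_T=\mathbb E\Psi_{n,T}$.

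**Lemma 2:** *For each bounded set $\Lambda$ there are $\rho>0$ and $T_0<\infty$ such that, almost surely for large $n$,*

$$\rho\min\{|\lambda_1-\lambda|,1\}\le|\Psi_{n,T}(\lambda_1)-\Psi_{n,T}(\lambda)|$$

*for all $T\in[T_0,\infty]$, all $\lambda\in\Lambda$ and all $\lambda_1$. The same inequality holds for $\Psi_T$ when $T_0\le T<\infty$.*

*Proof.* Let $v$ be the unit vector from $\lambda$ toward $\lambda_1$, and let $s_0=\min\{|\lambda_1-\lambda|,1\}$. For each $a$, the map $s\mapsto\{g(a^T\lambda+sa^Tv)\wedge T\}a^Tv$ is nondecreasing. Hence $v^T\{\Psi_{n,T}(\lambda_1)-\Psi_{n,T}(\lambda)\}$ can only decrease if we stop at $s_0$ and discard the units with $|a|>R$. The remaining arguments of $g$ lie in a fixed compact set, on which $g<T_0$ and $g'\ge\rho_0>0$ for suitable constants. This gives the lower bound $s_0\rho_0\mathbb P_n[(a^Tv)^21\{|a|\le R\}]$. Take $R$ as in Lemma 1. The proof for $\Psi_T$ is identical. ∎

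### A.2 Proof of Proposition 1

Take the compactly valued $p^\circ$ of Lemma 1 and its correction $\tilde p$. For small $\eta>0$, evaluating the supremum that defines $G$ at $p\pm\eta$ gives

$$G(t)\ge tp+\eta|t|-C \tag{6}$$

for every $p$ within $\eta$ of the range of $p^\circ$. Thus $L(\lambda)\ge\eta\mathbb E|a^T\lambda|-C$. Using $\tilde p$, the sample objective likewise satisfies $L_n(\lambda)\ge\eta\mathbb P_n|a^T\lambda|-C$.

Both functions vanish at zero, are coercive, and are strictly convex where finite. Since $G(t)-qt\ge0$, Fatou's lemma shows that $L$ is lower semicontinuous. So both have unique minimizers, and $\hat\lambda$ is eventually bounded. The condition $\Psi_n(\hat\lambda)=0$ is the Lagrange condition for (1), so $g(a_i^T\hat\lambda)$ is its unique solution. Also $\mathbb P_nD(\hat p)\le\mathbb P_nD(\tilde p)\le C$.

Let $\bar\lambda$ be a limit point of $\hat\lambda$. Restrict the nonnegative term $G(t)-qt$ to $\{|a|\le R\}$, apply the uniform law of large numbers, and let $R\to\infty$. This yields

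$$L(\bar\lambda)\le\limsup L_n(\hat\lambda)\le\lim L_n(\lambda^\dagger)=L(\lambda^\dagger).$$

Hence $\hat\lambda\to\lambda^\dagger$, and $\hat p\to p^\dagger$ uniformly on $\{|a|\le R\}$. Next,

$$\mathbb P_n[\hat p1\{|a|>R\}]\le T\,\mathbb P_n1\{|a|>R\}+C\sup_{p\in\Delta,\,p>T}p/D(p).$$

The supremum, read as zero for an empty set, tends to zero as $T\to\infty$ because $D'$ is onto $\mathbb R$. Letting $R\to\infty$ and then $T\to\infty$ proves both $\mathbb Ep^\dagger<\infty$ and $\mathbb P_n|\hat p-p^\dagger|\to0$.

Finally, if $\lambda$ solves (3), the tangent inequality for $G$ at $a^T\lambda$ gives $L(\lambda_1)\ge L(\lambda)$ for all $\lambda_1$. ∎

### A.3 Proof of Theorem 1

Let $r'=r/(r-1)$. By convex conjugacy, the bound on $D$ is equivalent to $G(t)=O(t^r)$ as $t\to\infty$. Since $G(t)\le tg(t)\le G(2t)$ for $t\ge0$, the two forms of condition 3 agree. Clearly 1 implies 2.

**Condition 3 implies 1.** By Proposition 1, $\mathbb P_n[\hat p^{r'}]$ is bounded. Uniform convergence on $\{|a|\le R\}$ then shows that $p^\dagger\in L^{r'}$. For $V\in L^r$, Hölder's inequality gives

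$$|\mathbb P_n[(\hat p-p^\dagger)V]|\le R\,\mathbb P_n|\hat p-p^\dagger|+C\big(\mathbb P_n[|V|^r1\{|V|>R\}]\big)^{1/r}. \tag{7}$$

Thus $\mathbb P_n[\hat pV]\to\mathbb E[p^\dagger V]$.

Under the outcome model, take $V=Se$ and use (2). Under the propensity score model, $\omega$ is bounded: it equals $q\pi$ in Program I, equals $1$ in Program II, and is at most $\min\{g(t),g(-t)\}\le q$ in Program III, where $t=c^T\lambda^*$. Therefore $\lambda^*$ solves (3), and $p^\dagger=p^*$. Taking $V=SY$ and $V=Z$ gives $\hat\tau\to\mathbb E[\omega\tau(X)]/\mathbb E\omega$.

The converse rests on the weight received by one outlying control.

**Lemma 3:** *Let $c=(1,X)^T$, and let $Q$ be a finitely supported distribution of $(X,Z)$ with positivity and nonconstant $X$. Form $n-1$ units in one of two ways.*

*(a) $\mathbb E_Q[X\mid Z=1]>\mathbb E_Q[X\mid Z=0]$, and the units are independent draws from $Q$.*

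*(b) The program is I or II, and $\pi=1/2$. The units are $n-2$ independent draws from $Q$ and one treated unit at $X=\epsilon n$, for a sufficiently small fixed $\epsilon>0$.*

*There are $s,\eta,\bar x,N>0$ such that, for $n\ge N$, the following holds with probability at least $1/2$. If a control at any $x\ge\bar x$ is added and $\Psi_n(\hat\lambda)=0$, then its weight $p$ satisfies*

$$p\ge\min\{g(sx),\ \eta n/x-1\}.$$

*Proof.* In case (a), $L$ is smooth, so its minimizer $\lambda_Q$ solves (3). Write the control weights as $g(\alpha+s_QX)$. If $s_Q\le0$, the weighted control mean is at most $\mathbb E_Q[X\mid Z=0]$. But it must equal the treated mean in Program I, the overall mean in Program II, and the treated mean under nondecreasing weights in Program III. Each of these is larger, so $s_Q>0$.

In case (b), the control weights are determined by their own two equations, to which we restrict attention. Their target is $b=qZc$ or $b=c$, and the special treated unit adds $(o(1),\epsilon')$ to $\mathbb P_nb$, with $\epsilon'=q\epsilon$ or $\epsilon$ respectively. By (6), $L(\lambda)-\epsilon'\lambda_2$ is coercive for small $\epsilon$. Let $\lambda_Q=(\alpha,s_Q)$ be its minimizer. The corresponding weighted control mean exceeds $\mathbb E_QX$, so again $s_Q>0$.

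Let $\Psi$ be the sample balance function of the units drawn from $Q$. In either case, for $x\ge1$ and large $n$,

$$|\Psi(\hat\lambda)-\Psi(\lambda_Q)|\le3(p+1)x/n+o_p(1),$$

with a remainder that does not depend on $x$. If $(p+1)x\le\eta n$ with $\eta$ small enough, Lemma 2 gives $|\hat\lambda-\lambda_Q|<\min(1,s_Q/2)$. Then $p\ge g(\alpha-1+s_Qx/2)\ge g(s_Qx/4)$ for large $x$. ∎

**Statement 2 implies 3.** Suppose $\limsup_{t\to\infty} g(t)/t^{r-1}=\infty$. Set $\pi(0)=1/3$ and $\pi(x)=2/3$ for $x>0$. We define recursively distributions $Q_k$ under which $X$ has masses proportional to $1/2,1/2,1/n_1,\dots,1/n_k$ at $0,1,x_1,\dots,x_k$.

Apply Lemma 3(a) to $Q_{k-1}$. For a large $t$, put $x_k=t/s$ and $n_k=\lfloor\{4^{-k}g(t)\}^{r'}\rfloor$. The choice of $t$ can make both $x_k$ and $n_k^{1/r}/x_k$ arbitrarily large. We can therefore arrange that $x_k$ exceeds $\bar x$ and all earlier atoms, that $n_k\ge\max(N,2n_{k-1})$ with $n_0=4$, and that

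$$x_k^r/n_k\le2^{-k},\qquad \min\{g(sx_k),\ \eta n_k/x_k-1\}\ge4^kn_k^{1/r'}.$$

Let $(X,Z)$ have the distribution containing all of these atoms. Set $Y(0)=Y(1)=\sigma(X)\xi$, with $\xi$ an independent standard normal variable, $\sigma(x_k)=2^{-k}n_k^{1/r}$, and $\sigma=1$ elsewhere. Both $X$ and $Y$ have finite $r$th moments.

Consider a sample of size $n_k$. With probability at least $\frac16(1-2/n_k)^{n_k-1}$, exactly one unit lies outside the support of $Q_{k-1}$ and it is a control at $x_k$. Given this event, the other units are independent draws from $Q_{k-1}$. By Lemma 3 and Proposition 1, that control has weight at least $4^kn_k^{1/r'}$ with probability bounded away from zero.

On this event, given the covariates and treatments, $\mathbb P_{n_k}[S\hat pY]$ is normal with standard deviation at least $2^k$. The denominator of $\hat\tau$ has a finite limit by Proposition 1. So $\hat\tau$ is not even bounded in probability.

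For the last claim, take $\pi=1/2$ and use Lemma 3(b) with $\epsilon_k\le2^{-k}$. At stage $k$ add a second atom of mass $1/n_k$ at $\epsilon_kn_k$, which exceeds $x_k$ when $t$ is chosen suitably. Then $\mathbb EX<\infty$. With probability bounded away from zero, the only units outside the support of $Q_{k-1}$ are a treated unit at $\epsilon_kn_k$ and a control at $x_k$. The argument concludes as before. Both models are correct because $\pi$ and $\mu_z$ are constant. ∎

### A.4 Proof of Corollary 1

Take $Y(1)=0$ and $Y(0)=\phi(X)$ for arbitrary bounded $\phi$. By Proposition 1, consistency forces the limiting control weight $g(\alpha+sx)$ to be proportional to $F(x)/\{1-F(x)\}$ in Program I, and to $1/\{1-F(x)\}$ otherwise. Hence $s>0$ and $g$ grows faster than every power. Apply Theorem 1. ∎

### A.5 Proof of Theorem 2

Write $|\hat{\mathbf p}|^2=\sum_i\hat p_i^2$. Given the covariates and treatments, $\sum_iS_i\hat p_ie_i$ has variance of exact order $|\hat{\mathbf p}|^2$ and fourth moment at most $C|\hat{\mathbf p}|^4$. In (2), $\bar\tau_n-\tau=O_p(n^{-1/2})$ and the denominator has a positive finite limit. The Chebyshev and Paley–Zygmund inequalities therefore give, for $\gamma\le1/2$,

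$$\hat\tau-\tau=O_p(n^{-\gamma})\iff|\hat{\mathbf p}|=O_p(n^{1-\gamma}). \tag{8}$$

Both sides hold for $\gamma=0$, since $|\hat{\mathbf p}|\le\sum_i\hat p_i$.

By (4), $(1+g)^{-\epsilon}$ is Lipschitz for each $\epsilon>0$. Fix $\theta>0$ and take $\epsilon<\theta$. It follows that, uniformly as $T\to\infty$,

$$g(t)\le T\ \text{ and }\ |t_1-t|\le T^{-\theta}\quad\Longrightarrow\quad\frac{1+g(t_1)}{1+g(t)}=1+o(1). \tag{9}$$

**Step 1: attaining the rate.** Suppose $\kappa>1$ and fix $1<r_0<\min(\kappa,2)$. Hölder's inequality gives $p^\dagger a\in L^{r_0}$. The Marcinkiewicz–Zygmund law then gives $\Psi_n(\lambda^\dagger)=o(n^{1/r_0-1})$ almost surely, and by Lemma 2, $\hat\lambda-\lambda^\dagger$ has the same order. Also $\max_i|a_i|=o(n^\epsilon)$ for every $\epsilon>0$, and $\max_ip_i^\dagger=o(n)$. By (9),

$$\max_i|\hat p_i-p_i^\dagger|/(1+p_i^\dagger)\to0. \tag{10}$$

If $p^\dagger\in L^r$ with $1\le r\le2$, then $|\hat{\mathbf p}|\le(\sum_i\hat p_i^r)^{1/r}=O_p(n^{1/r})$. So (8) holds with $\gamma=1-1/r$.

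If $p^\dagger\in L^2$, (10) gives $\mathbb P_n(\hat p-p^\dagger)^2\to0$. We may then replace $\hat p$ by $p^\dagger$ in (2) with error $o_p(n^{-1/2})$, and asymptotic normality follows. If $p^\dagger\notin L^2$, (10) gives $\mathbb P_n[\hat p^2]\to\infty$, which excludes the root-$n$ rate.

It remains to prove that if (8) holds for some $\gamma\in(0,1/2]$, then $\kappa\ge1/(1-\gamma)$. Fix $1<r<1/(1-\gamma)$ and set $\theta=(r-1)/8$.

**Step 2: capped population weights.** For large $T$, replace $G$ in the definition of $L$ by

$$G_T(t)=\int_0^t(g\wedge T)=\sup_{p\in\Delta,\,p\le T}\{tp-D(p)\}.$$

The new objective is finite, has gradient $\Psi_T$, and obeys the bound from (6) uniformly in $T$. It therefore has minimizers $\lambda_T$ in a fixed bounded set, with $\Psi_T(\lambda_T)=0$.

Put $p_T=g(a^T\lambda_T)\wedge T$. We have $\mathbb E[p_Ta^T\lambda_T]=\mathbb E[b^T\lambda_T]\le C$, and $p_T\le q$ where $a^T\lambda_T\le0$. Consequently

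$$\mathbb Ep_T\le g(1)+\mathbb E[p_T(a^T\lambda_T)_+]\le C.$$

Splitting according to whether $|a|\le T^\theta$, and using the moments of $a$, gives $\mathbb E[p_T^2|a|^2]=O(T^{1+2\theta})$.

**Step 3: the cap is rarely approached.** Draw a sample of size $n=\lfloor T^r\rfloor$ and let $T\to\infty$. Since $n^{1-\gamma}=o(T)$, we have $\max_i\hat p_i\le T/4$ with probability tending to one. On this event $\Psi_{n,T}(\hat\lambda)=0$. By Step 2,

$$\mathbb E|\Psi_{n,T}(\lambda_T)|^2=O(T^{1+2\theta-r})=O(T^{-6\theta}).$$

Lemma 2 gives $|\hat\lambda-\lambda_T|=O_p(T^{-3\theta})$, while $\max_i|a_i|=o_p(T^\theta)$. By (9), with probability tending to one, $g(a_i^T\lambda_T)\le T/2$ for all $i\le n$. These $n$ events are independent and equally likely, because $\lambda_T$ is not random. Hence

$$\Pr\{g(a^T\lambda_T)>T/2\}=o(T^{-r}). \tag{11}$$

**Step 4: doubling the cap.** By (11), again splitting at $|a|=T^\theta$,

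$$|\Psi_{T/2}(\lambda_T)|=|\Psi_{T/2}(\lambda_T)-\Psi_T(\lambda_T)|\le T\,\mathbb E\big[|a|1\{g(a^T\lambda_T)>T/2\}\big]=O(T^{-2\theta}).$$

Lemma 2 yields $|\lambda_T-\lambda_{T/2}|=O(T^{-2\theta})$. Summing over powers of two gives $|\lambda_T-\lambda_U|\le CU^{-2\theta}$ for all large dyadic $U\le T$. In particular, $\lambda_T$ converges along this sequence to some $\lambda_\infty$.

If $g(a^T\lambda_U)\le U/2$ and $|a|\le U^\theta/C$, then (9) gives $g(a^T\lambda_T)\le U$. Together with (11) and the moments of $a$, this shows that $\Pr(p_T>U)=O(U^{-r})$ uniformly over dyadic $T\ge U$. For $T<U$ the probability is zero.

Thus $p_T$ is bounded in $L^{r_0}$ for every $r_0<r$, and $p_Ta$ is uniformly integrable. Passing to the limit in $\mathbb E[p_Ta]=\mathbb Eb$ shows that $\lambda_\infty$ solves (3). Fatou's lemma gives $\kappa\ge r$. Now let $r\uparrow1/(1-\gamma)$. ∎

### A.6 Proof of Theorem 3

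Write $M=M_n$. Sums run over controls, and inequalities are understood to hold with probability tending to one. We have $M\to_p\infty$ and $M^2=o_p(n)$. Represent the control values $W_i$ through independent uniform variables $U_i$, with $U_i=e^{-H(W_i)}$ whenever $W_i$ is large. Then $H(M)/\log n\to_p1$.

**Step 1: the limit ignores $W$.** By Assumption 4, $H(x)/\sqrt x$ is nonincreasing beyond some $x_0$. So $L(\alpha,s)=\infty$ whenever the coefficient $s$ of $W$ is positive. Write $p^u=\exp(u^T\alpha^u)$ for the controls. For $s\le0$, the tangent inequality gives

$$L(\alpha,s)\ge L(\alpha^u,0)-s\delta\Pr(Z=1)\ge L(\alpha^u,0).$$

By Proposition 1, $(\hat\alpha,\hat s)\to(\alpha^u,0)$. Balance implies $w_*M\le\sum w_iW_i=O_p(1)$, and hence $\hat sM\le\log n$.

**Step 2: the low units.** Call a control *low* if $W_i\le M/25$, and *high* otherwise. For $x_0\le x\le M/25$,

$$\hat sx\le\tfrac15\sqrt{x/M}\,\log n\le\tfrac14\sqrt{x/M}\,H(M)\le\tfrac14H(x).$$

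Low units therefore satisfy $\hat p_i\le Ce^{H(W_i)/4}$. This envelope is square integrable under the control distribution, and so its product with $W$ is integrable. Together with uniform convergence of the weights on bounded sets, it gives

$$\sum_{\rm low}w_iW_i\to_p\mathbb E[W\mid Z=1]-\delta,\qquad \sum_{\rm low}w_iW_i^2/M\to_p0,\qquad \sum_{\rm low}w_i^2=O_p(1/n). \tag{12}$$

Exact balance now implies $\sum_{\rm high}w_iW_i\to_p\delta$.

**Step 3: the high units.** Integrating $H'$ over $[W_i,M]$ and using Assumption 4 gives, for every high unit,

$$\log(U_i/U_*)=H(M)-H(W_i)\le\eta_n(1-W_i/M)\log n, \tag{13}$$

where $0<\eta_n=o_p(1)$. As $U_*=O_p(1/n)$, there are at most $n^{1/10}$ high units. Their total contribution is at least $\delta/2$ and at most $Cn^{-9/10}M\max(1,e^{\hat sM})$. Since $M\le\sqrt n$, we obtain $\hat sM\ge\frac13\log n$. By (13), every high unit satisfies

$$w_i/w_*\le Ce^{-\hat s(M-W_i)}\le C(U_*/U_i)^{1/(3\eta_n)}.$$

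The ordered ratios $U_*/U_i$ are distributed as $\Gamma_1/\Gamma_k$, where the $\Gamma_k$ are the arrival times of a unit Poisson process. The series $\sum_{k\ge2}(\Gamma_1/\Gamma_k)^A$ is finite for $A=2$ and decreases to zero as $A\to\infty$. Hence $M\sum_{{\rm high},\,i\ne*}w_i\to_p0$. With (12), this proves part 1.

**Step 4: the estimator.** Put $\tilde e_i=(W_i/M)^h\xi_i$, so that $|\tilde e_i|\le|\xi_i|$ and $\tilde e_*=\xi_*$. Balance, part 1 and a conditional variance bound give

$$M^{1-h}(\hat\tau-\tau_{\rm ATT})=-M\sum w_i\tilde e_i+o_p(1)=-\delta\xi_*+o_p(1).$$

Since $\xi_*$ is distributed as $\xi$, part 2 follows.

**Step 5: the standard error.** Write $\hat\beta-\beta=M^h(d,k/M)$, where $d$ is the block for $u$. The scaled residuals are $\tilde e_i-u_i^Td-kW_i/M$. The matrix $\sum w_ic_ic_i^T$ has eigenvalues bounded away from zero, and $\sum w_i\tilde e_i^2=O_p(1)$. Therefore $d=O_p(1)$.

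By Steps 2 and 3, $\sum w_iW_i^2/M\to_p\delta$ and $\sum w_iW_i\tilde e_i=\delta\xi_*+o_p(1)$. The normal equation for $W$ thus reads

$$\{\delta+o_p(1)\}k=\delta\xi_*+O_p(|d|)+o_p(1),$$

and so $k=O_p(1)$. The normal equations for $u$ then give

$$\Big(\sum w_iu_iu_i^T\Big)d=\sum w_iu_i\tilde e_i-\frac kM\sum w_iu_iW_i=o_p(1).$$

Thus $d=o_p(1)$ and $k=\xi_*+o_p(1)$.

The scaled residual of unit $*$ is therefore $o_p(1)$, and the others are at most $|\xi_i|+O_p(1)$ in absolute value, uniformly in $i$. By part 1, the control term of $M^{2-2h}\widehat{\rm se}^{\,2}$ is $o_p(1)$. The treated term is $O_p(M^2/n)=o_p(1)$. Part 3 follows because $\Pr(\xi=0)=0$. ∎

### A.7 Proof of Corollary 2

Here $G(t)$ is $e^t$ plus an affine function. By strict overlap and the boundedness of $u$, $L$ is infinite unless all coefficients of $v$ vanish. On that subspace, $L$ is the objective for balancing $u$ alone. The two programs have the same $p^\dagger$, and Proposition 1 applies to both. ∎

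### A.8 Proof of Theorem 4

Let $p^*=1/\Pr(Z\mid X)$, so that $\mathbb E[(p^*)^2]=K_0$ and $D'(p^*)=-S\operatorname{logit}\pi$. Its correction $\tilde p$ from Lemma 1 eventually satisfies (5), so $\check p$ exists. Since $D''(p)=1/(p-1)$, we have

$$(x-y)^2\le2\max(x,y)\,D_f(x\|y)\qquad(x\ge1,\ y>1). \tag{14}$$

**Part 1.** Both $\check p$ and $\tilde p$ are feasible, so $\mathbb P_n[S(\check p-\tilde p)c]=0$ and $\mathbb P_n[\max(\check p,\tilde p)^2]\le2K$. Optimality of $\check p$ gives, for any $\lambda$,

$$\mathbb P_nD_f(\check p\|\tilde p)\le-\mathbb P_n\big[\{D'(\tilde p)+Sc^T\lambda\}(\check p-\tilde p)\big]\le\sqrt{2K}\,\|\operatorname{logit}\pi-c^T\lambda\|_2+o(1). \tag{15}$$

Also $\mathbb P_n[S\tilde pY]\to\tau_{\rm ATE}$. The conditional variance of $\mathbb P_n[S(\check p-\tilde p)e]$ is at most $2K\max_i\sigma_i^2/n$, which tends to zero. Hence, for any $\beta_0,\beta_1$ and with $\bar\mu=\mu_Z(X)-c^T\beta_Z$,

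$$\check\tau-\tau_{\rm ATE}=\mathbb P_n[S(\check p-\tilde p)\bar\mu]+o_p(1).$$

By (14) and two applications of Cauchy–Schwarz, the first term is at most

$$\{2\mathbb P_nD_f(\check p\|\tilde p)\}^{1/2}(2K)^{1/4}(\mathbb P_n\bar\mu^4)^{1/4}$$

in absolute value. Combining this with (15) proves the stated bound.

Under the outcome model we can take $\bar\mu=0$. Under the logit model, (14) and (15) give $\mathbb P_n|\check p-\tilde p|\to0$, and the truncation in (7) with $V=SY$ and $r=2$ gives consistency.

**Part 2.** Here $p^\dagger=p^*$ and $\kappa\ge2$. Equation (10), whose proof does not involve the outcomes, gives $\mathbb P_n[\hat p^2]\to K_0<K$. So the iCBPS weights eventually satisfy (5).

**Part 3.** Define

$$V(y,k)=\inf\{\mathbb ED(p):p=p(X,Z)\ge1,\ \mathbb E[pa]=y,\ \mathbb E[p^2]\le k\}.$$

This function is convex and nonnegative. It is finite near $(\mathbb Eb,K)$, by perturbing $p^*$ as in Lemma 1. It therefore has a subgradient $(\lambda,-\nu)$ there, with $\nu\ge0$. The infimum at $(\mathbb Eb,K)$ is attained at some $p_K$, by weak compactness and lower semicontinuity in $L^2$.

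The subgradient inequality shows that $\nu(K-\mathbb E[p_K^2])=0$ and that $p_K$ minimizes $\mathbb E[D(p)+\nu p^2-p\,a^T\lambda]$. It must minimize the integrand pointwise, since otherwise it could be improved on a set where the pointwise minimizer is bounded.

We claim that $\mathbb P_n(\check p-p_K)^2\to0$. If $\mathbb E[p_K^2]<K$, then $\nu=0$ and $p_K=g(a^T\lambda)$ solves (3). Thus $p_K=p^\dagger$, and the claim follows from (10) as in part 2.

Suppose instead that $\mathbb E[p_K^2]=K$. Apply Lemma 1 to $(1-t)p_K+tp^*$, whose second moment is below $K$, and let $t\downarrow0$. This gives $\limsup\mathbb P_nD(\check p)\le\mathbb ED(p_K)$. Pointwise minimality of $p_K$ gives

$$\mathbb P_nD_f(\check p\|p_K)\le\mathbb P_n[D(\check p)-D(p_K)]+\nu(K-\mathbb P_n[p_K^2])-\lambda^T\mathbb P_n[b-p_Ka],$$

so the left side tends to zero. By (14) and the truncation in (7), $\mathbb P_n[\check p\,p_K]\to K$. Together with (5), this proves the claim.

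Since $\sigma^2$ is bounded, exact balance and the claim give

$$\check\tau-\tau_{\rm ATE}=\mathbb P_n[Sp_Ke+\tau(X)-\tau_{\rm ATE}]+o_p(n^{-1/2}),$$

and the central limit theorem applies. The least squares coefficients are root-$n$ consistent, so $\max_i|\hat e_i-e_i|=o_p(1)$. Taking conditional expectations shows that $\mathbb P_n[(\check p-p_K)^2e^2]=o_p(1)$. These facts prove that the variance estimator is consistent.

If the logit model is also correct, part 2 and (10) give $p_K=p^*$. Then

$$\Sigma=\mathbb E\left[\frac{\operatorname{Var}\{Y(1)\mid X\}}{\pi}+\frac{\operatorname{Var}\{Y(0)\mid X\}}{1-\pi}\right]+\operatorname{Var}\tau(X),$$

which is the efficiency bound. ∎
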